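# A short convergence proof for temporal difference learning with kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barty, Roy and Strugarek proved that a kernel version of TD(0) converges to the exact cost-to-go function of a discounted Markov chain on a general state space. One of their proofs rests on the Robbins-Siegmund theorem, and the other on a general theorem about perturbed gradient methods.

This note proves their theorem, under the same assumptions, from one scalar linear recursion and Markov's inequality. The algorithm is frozen the first time after iteration $n$ that its error exceeds a threshold, and the mean squared error of the frozen algorithm is bounded directly. No result of martingale theory is invoked. The same computation gives mean square convergence and an explicit error bound.

**Keywords:** TD Learning, Kernel Approximation, Stochastic Approximation, Almost Sure Convergence

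## 1. Introduction

Temporal difference learning [Sutton, 1988] estimates the solution of a Bellman equation from sampled transitions. On a continuous state space it is usually run within the span of finitely many functions, which need not contain the solution. The algorithm of [Barty et al., 2005a] instead adds one kernel to the estimate at each iteration. The main result of that paper, its Theorem 2.6, states that the estimates converge to the exact solution.

The original proof establishes a one-step inequality for the squared error and applies the theorem of [Robbins and Siegmund, 1971]. That theorem, like its forerunner in [Gladyshev, 1965], depends on Doob's supermartingale convergence theorem. A second proof in the same paper appeals to [Barty et al., 2005b].

Other routes have since been developed for related schemes. In finite dimension, [Karandikar et al., 2025] reduce convergence to a generalized law of large numbers, which they verify by martingale convergence. Also in finite dimension, [Chandak, 2026] obtains elementary finite-time bounds for unbiased noise. The most elementary route we know that applies to the present one-step inequality is [Neri et al., 2025, Theorem 3.4]. It shows that the mean error is small along a subsequence, builds an auxiliary supermartingale, and applies Ville's maximal inequality [Ville, 1939].

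The proof below replaces these stages by a single calculation, made of classical ingredients. The expansion of the squared error is that of [Barty et al., 2005a], with its separate estimates merged into one. Solving a scalar recursion for the mean squared error goes back at least to [Chung, 1954]. Stopping at a first passage is the device behind the inequalities of Kolmogorov and Ville. For its use in passing from mean square to almost sure convergence we credit [Dvoretzky, 1956]; see also [Kushner, 1966] for bounds on maximal excursions. Our simplification is to stop the process before solving the recursion. One recursion then shows both that the error becomes small and that it stays small.

Section 2 contains the theorem and its complete proof. Section 3 treats the nonlinear version by the same argument. Section 4 draws two consequences from the explicit bound.

## 2. Convergence of learning with kernels

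Let $\Pi$ be a Markov transition kernel on a measurable space $(S,\mathcal B)$, and write $\Pi f(x)=\int_S f(y)\,\Pi(x,dy)$.

**Assumption 2.1.** The kernel $\Pi$ has an invariant probability measure $\pi$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(S,\mathcal B,\pi)$. Let $\xi$ have law $\pi$ and, given $\xi$, let $w$ have law $\Pi(\xi,\cdot)$. By invariance $w$ also has law $\pi$. Since $\Pi f(\xi)=\mathbb E[f(w)\mid\xi]$, Jensen's inequality gives $\|\Pi f\|\le\|f\|$.

Fix $\alpha\in[0,1)$ and a square integrable cost $g$, for instance a bounded one. The Bellman operator $TJ=g+\alpha\Pi J$ is then an $\alpha$-contraction. Its unique fixed point is the cost-to-go function $J^*=\sum_{t\ge0}\alpha^t\Pi^tg$.

The algorithm uses measurable kernels $K_k:S\times S\to\mathbb R$ and deterministic numbers $\gamma_k\ge0$ and $\varepsilon_k>0$.

**Algorithm 2.2** (Kernel TD(0), [Barty et al., 2005a])**.** Set $J_0=0$. At step $k\ge0$:

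- Sample a copy $(\xi_{k+1},w_{k+1})$ of $(\xi,w)$.
- Compute

$$d_k=g(\xi_{k+1})+\alpha J_k(w_{k+1})-J_k(\xi_{k+1}),\qquad D_k=\frac{d_k}{\varepsilon_k}\,K_k(\xi_{k+1},\cdot),$$

$$J_{k+1}=J_k+\gamma_k\varepsilon_kD_k .$$

**Remark 2.3** (Notation)**.** Let $\mathcal F_k$ be generated by the first $k$ sampled pairs, so that $J_k$ is $\mathcal F_k$-measurable, and put $\mathbb E^k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We write $s_k=TJ_k-J_k$ for the Bellman residual. This is the function denoted by $\Pi(d_k)$ in [Barty et al., 2005a].

The next statement is Theorem 2.6 of that paper, with mean square convergence added to the conclusion.

**Theorem 2.4.** *Suppose that:*

*(i) the pairs $(\xi_k,w_k)$ are independent copies of $(\xi,w)$;*

*(ii) for some $b_1\ge0$ and all $k$, almost surely,*

$$\|\mathbb E^k[D_k]-s_k\|\le b_1\varepsilon_k(1+\|s_k\|),\tag{2.1a}$$

$$\|K_k(\xi_{k+1},\cdot)\|^2\le\varepsilon_k;\tag{2.1b}$$

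*(iii) the stepsizes satisfy*

$$\sum_k\gamma_k\varepsilon_k=\infty,\qquad\sum_k\gamma_k^2\varepsilon_k<\infty,\qquad\sum_kb_1\gamma_k\varepsilon_k^2<\infty.$$

*Then $\|J_k-J^*\|\to0$ almost surely and in mean square.*

**Proof.** Put $e_k=J_k-J^*$ and $V_k=\|e_k\|^2$.

*One iteration.* Since $s_k=(TJ_k-TJ^*)-e_k$, the contraction property gives $\langle e_k,s_k\rangle\le-(1-\alpha)V_k$. All other terms are controlled by

$$R_k=M+2\|e_k\|,\qquad\text{where } M=1+\|g\|+2\|J^*\|.$$

Indeed, $\xi_{k+1}$ and $w_{k+1}$ have law $\pi$ and are independent of $\mathcal F_k$. By the triangle inequality, both $\mathbb E^k[d_k^2]^{1/2}$ and $\|s_k\|$ are therefore at most $\|g\|+2\|J_k\|\le R_k-1$. In particular (2.1b) gives $\mathbb E^k\|D_k\|^2\le R_k^2/\varepsilon_k$, so each $V_k$ is integrable by induction. Expanding the square and using (2.1a),

$$\begin{aligned}
\mathbb E^k[V_{k+1}]&=V_k+2\gamma_k\varepsilon_k\langle e_k,s_k\rangle+2\gamma_k\varepsilon_k\langle e_k,\mathbb E^k[D_k]-s_k\rangle+\gamma_k^2\varepsilon_k^2\,\mathbb E^k\|D_k\|^2\\
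&\le V_k-2(1-\alpha)\gamma_k\varepsilon_kV_k+(b_1\gamma_k\varepsilon_k^2+\gamma_k^2\varepsilon_k)R_k^2 .
\end{aligned}\tag{2.2}$$

By Cauchy-Schwarz, $R_k^2\le(M^2+4)(1+V_k)$. Hence

$$\mathbb E^k[V_{k+1}]\le(1-a_k+c_k)V_k+c_k,\tag{2.3}$$

where $a_k=2(1-\alpha)\gamma_k\varepsilon_k$ and $c_k=(M^2+4)(b_1\gamma_k\varepsilon_k^2+\gamma_k^2\varepsilon_k)$. By (iii), $\sum a_k=\infty$ and $C:=\sum c_k<\infty$.

*The frozen algorithm.* Fix $n\in\mathbb N$ and $\delta>0$. With $\inf\emptyset=\infty$, set

$$\tau=\inf\{k\ge n:V_k>\delta\},\qquad m_k=\mathbb E[V_{\min(k,\tau)}].$$

We have $m_{k+1}-m_k=\mathbb E[\mathbf 1_{\tau>k}(V_{k+1}-V_k)]$. The event $\{\tau>k\}$ belongs to $\mathcal F_k$, and it is certain when $k<n$. Applying (2.3), and discarding the term $-a_kV_k$ when $k\ge n$, we get

$$m_{k+1}\le(1-a_k\mathbf 1_{k<n}+c_k)\,m_k+c_k.\tag{2.4}$$

Bound the factor in parentheses using $1+x\le\exp x$, and iterate. For every $N\ge n$, with empty sums equal to zero,

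$$m_N\le r_n:=V_0\exp\Big(C-\sum_{i<n}a_i\Big)+\sum_{k\ge0}c_k\exp\Big(C-\sum_{k<i<n}a_i\Big).\tag{2.5}$$

Each exponential is at most $\exp C$ and tends to $0$ as $n\to\infty$. Since $\sum c_k<\infty$, dominated convergence gives $r_n\to0$.

Finally $m_n=\mathbb E[V_n]$, and Markov's inequality gives $\delta\,\mathbb P(\tau\le N)\le m_N$. Letting $N\to\infty$,

$$\mathbb E[V_n]\le r_n,\qquad\mathbb P\Big(\sup_{k\ge n}V_k>\delta\Big)\le\frac{r_n}{\delta}.\tag{2.6}$$

The first bound proves mean square convergence. The second gives $\mathbb P(\limsup_kV_k>\delta)=0$ for every $\delta>0$, which is almost sure convergence. □

**Remark 2.5** (Comparison with earlier proofs)**.** The proofs below share with ours an inequality of the form (2.3). They differ in what is needed afterwards.

- The proof in [Barty et al., 2005a] calls on the Robbins-Siegmund theorem. Written out, this means rescaling and compensating $V_k$ into a supermartingale, proving Doob's theorem to obtain a limit, and identifying that limit from $\sum a_kV_k<\infty$.
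- The route through [Neri et al., 2025] bounds $\sum a_k\mathbb E[V_k]$ (their Lemma 3.2) and extracts times at which $\mathbb E[V_k]$ is small (their Lemma 3.3). It then builds a rescaled and compensated supermartingale and applies Ville's inequality from those times (their Theorem 2.8).

These tools also cover nonlinear drift terms and random perturbations. Here (2.3) is linear with deterministic coefficients, and solving (2.4) suffices. No auxiliary supermartingale, summability of the errors, subsequence or identification of a limit is needed.

## 3. Perturbed fixed point analysis

Theorem 3.2 of [Barty et al., 2005a] extends the result to nonlinear contractions. Only the constants in (2.3) change.

Let $\mathcal U$ be a finite dimensional Hilbert space. In this section $\|\cdot\|$ is the norm of $L^2_{\mathcal U}(S,\mathcal B,\pi)$, and $H$ is a map of that space into itself of the form

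$$H(u)(x)=\int_Sh(x,u(y))\,\Pi(x,dy).$$

**Algorithm 3.1** ([Barty et al., 2005a])**.** Choose $u_0\in L^2_{\mathcal U}(S,\mathcal B,\pi)$. At step $k\ge0$, sample a fresh independent copy $(\xi_{k+1},w_{k+1})$ of $(\xi,w)$ and set

$$\begin{aligned}
s_k&=H(u_k)-u_k,\\
z_k&=\big(h(\xi_{k+1},u_k(w_{k+1}))-u_k(\xi_{k+1})\big)\frac{K_k(\xi_{k+1},\cdot)}{\varepsilon_k}-s_k,\\
u_{k+1}&=u_k+\gamma_k\varepsilon_k(s_k+z_k).
\end{aligned}$$

**Theorem 3.2.** *Suppose that:*

*(i) $H$ is a $\beta$-contraction for some $\beta\in[0,1)$;*

*(ii) for some $b,A\ge0$ and all $k$, almost surely,*

$$\|\mathbb E^k[z_k]\|\le b\varepsilon_k(1+\|s_k\|),\qquad\mathbb E^k\|z_k\|^2\le A\Big(1+\frac{\|s_k\|^2}{\varepsilon_k}\Big);$$

*(iii) $\sum\gamma_k\varepsilon_k=\infty$, $\sum\gamma_k^2\varepsilon_k<\infty$ and $\sum b\gamma_k\varepsilon_k^2<\infty$;*

*(iv) $b>0$, or the sequence $(\varepsilon_k)$ is bounded.*

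*Then $\|u_k-u^*\|\to0$ almost surely and in mean square, where $u^*$ is the unique fixed point of $H$.*

**Proof.** Banach's fixed point theorem provides $u^*$. Put $e_k=u_k-u^*$, $V_k=\|e_k\|^2$ and $R_k=1+2\|e_k\|$, so that $R_k^2\le5(1+V_k)$. By (i), $\langle e_k,s_k\rangle\le-(1-\beta)V_k$ and $1+\|s_k\|\le R_k$. By (ii),

$$2\langle e_k,\mathbb E^k[z_k]\rangle\le b\varepsilon_kR_k^2,\qquad\mathbb E^k\|s_k+z_k\|^2\le2\Big(1+A+\frac A{\varepsilon_k}\Big)R_k^2 .$$

The expansion in (2.2), with $D_k=s_k+z_k$, thus yields (2.3) with

$$a_k=2(1-\beta)\gamma_k\varepsilon_k,\qquad c_k=5\big(b\gamma_k\varepsilon_k^2+2A\gamma_k^2\varepsilon_k+2(1+A)\gamma_k^2\varepsilon_k^2\big).$$

To see that $\sum c_k<\infty$, it remains to check that $\sum\gamma_k^2\varepsilon_k^2<\infty$. This is clear if $(\varepsilon_k)$ is bounded. If $b>0$, the inequality $2(\gamma_k\varepsilon_k)^{3/2}\le\gamma_k^2\varepsilon_k+\gamma_k\varepsilon_k^2$ shows that $(\gamma_k\varepsilon_k)\in\ell^{3/2}\subset\ell^2$. The second half of the proof of Theorem 2.4 now applies unchanged. □

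**Remark 3.3** (Assumption (iv))**.** This condition is not printed in Theorem 3.2 of [Barty et al., 2005a]. It holds in the intended setting, where $\varepsilon_k\to0$, and the statement is false without it. Take $S$ to be a single point, $\mathcal U=\mathbb R$, $h=0$, $u_0=1$, $\gamma_k=2^{-k}$ and $K_k=\varepsilon_k=3\cdot2^k$. Then $z_k=0$, and (i)–(iii) hold with $\beta=b=A=0$, yet $u_k=(-2)^k$. Theorem 2.4 needs no such condition.

## 4. Applications

The bound (2.5) also says how long Algorithm 2.2 should be run. We keep the assumptions of Theorem 2.4.

**4.1. Convergence speed.** Suppose that $\gamma_k=\varepsilon_k=\theta/\sqrt{k+1}$ and that $\lambda:=2(1-\alpha)\theta^2>1/2$. Then $a_k=\lambda/(k+1)$ and $c_k=O((k+1)^{-3/2})$. For $-1\le k<n$, comparison with an integral gives

$$\exp\Big(-\sum_{k<i<n}a_i\Big)\le\Big(\frac{k+2}{n+1}\Big)^{\lambda}.$$

Therefore

$$r_n=O\Big(n^{-\lambda}+n^{-\lambda}\sum_{0\le k<n}(k+2)^{\lambda-3/2}+\sum_{k\ge n}(k+1)^{-3/2}\Big)=O(n^{-1/2}).$$

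By (2.6), the mean squared error at iteration $n$ is $O(n^{-1/2})$. The probability that the squared error ever exceeds $\delta$ from iteration $n$ onwards is $O(\delta^{-1}n^{-1/2})$.

**4.2. Stopping rules.** The derivation of (2.5) uses only that $\tau$ is a stopping time with $\tau\ge n$. If such a $\tau$ is almost surely finite, Fatou's lemma gives

$$\mathbb E\|J_\tau-J^*\|^2\le r_n .$$

After $n$ iterations, the algorithm may thus be halted by any such rule, depending on the observed samples, with the same guarantee on its error.

## 5. Conclusion

The almost sure convergence of kernel TD(0) follows from the usual mean square calculation, performed on the algorithm frozen at a first passage time. This proves the main theorem of Barty, Roy and Strugarek under its original assumptions, and adds mean square convergence and the finite-time bounds (2.6). The same calculation proves their nonlinear extension, once the degenerate case of Remark 3.3 is excluded.

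## References

[Barty et al., 2005a] Barty, K., Roy, J.-S., and Strugarek, C. (2005). Temporal difference learning with kernels for pricing American-style options. *Optimization Online*, `https://optimization-online.org/2005/05/1133/`.

[Barty et al., 2005b] Barty, K., Roy, J.-S., and Strugarek, C. (2005). A perturbed gradient algorithm in Hilbert spaces. *Optimization Online*, `https://optimization-online.org/2005/03/1095/`.

[Chandak, 2026] Chandak, S. (2026). Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595.

[Chung, 1954] Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483.

[Dvoretzky, 1956] Dvoretzky, A. (1956). On stochastic approximation. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume I, pages 39–55. University of California Press.

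[Gladyshev, 1965] Gladyshev, E. G. (1965). On stochastic approximation. *Theory of Probability and its Applications*, 10:275–278.

[Karandikar et al., 2025] Karandikar, R. L., Rao, B. V., and Vidyasagar, M. (2025). Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343.

[Kushner, 1966] Kushner, H. J. (1966). A note on the maximum sample excursions of stochastic approximation processes. *Annals of Mathematical Statistics*, 37.

[Neri et al., 2025] Neri, M., Pischke, N., and Powell, T. (2025). An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922, version of May 2026.

[Robbins and Siegmund, 1971] Robbins, H. and Siegmund, D. (1971). A convergence theorem for nonnegative almost supermartingales and some applications. In Rustagi, J., editor, *Optimizing Methods in Statistics*, pages 233–257. Academic Press.

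[Sutton, 1988] Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44.

[Ville, 1939] Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
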